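# A Staircase Law for Early Stopping with Balanced Classes and Heavy Pairwise Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy Early Stopping (NES) keeps the checkpoint that is most accurate on noisy validation labels. Under pairwise noise of rate $\eta<1/2$, a bound of Toner and Storkey implies that NES loses at most $\lambda r$ in clean accuracy, where $\lambda=\eta/(1-2\eta)$ and $r$ bounds the clean error of the best checkpoint. We determine how far any rule can improve on this, for $c\ge3$ balanced classes, unlimited validation data, a known rate $0.45\le\eta<1/2$ and an unknown flip pattern. Put $\theta=(1-2\eta)/(2-3\eta)$. For every $r<\theta(1-1/c)$, the minimax regret of deterministic rules is exactly $\lambda r$ *rounded down to a multiple of* $3(1-2\theta)/c$. With ten classes and 45% noise, the best checkpoint can always be identified if its error is below $3/65\approx4.6\%$. At $3/65$, every such rule can be forced to return a model with error $25.4\%$. The lower bound holds at every noise rate below $1/2$. The same staircase emerges for arbitrary class-conditional noise of rate at most $\eta$, in the limit $\eta\to1/2$.

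## 1 Introduction

### 1.1 Context and Problem Statement

When training labels are noisy, the validation labels usually are too. Toner and Storkey (2024) show that selecting a checkpoint by noisy validation accuracy is exact under uniform symmetric noise, and that it works well in their experiments with other noise. For asymmetric noise, their Fact 5 bounds the clean accuracy that this selection can lose. They find the bound much weaker than their experiments suggest.

Noisy accuracy uses only a small part of the validation data. A better rule could inspect whole confusion matrices, compare checkpoints with one another, or estimate the noise. We ask what the best possible rule can guarantee.

**Scope.** We study the choice of one classifier from a finite set, under class-conditional noise and with $c\ge3$ equally likely classes.

**Contributions.** Our main result is the exact minimax regret under pairwise noise of known rate $0.45\le\eta<1/2$, with unlimited validation data and over the range of errors given in Fact 2. It is a staircase whose corners lie on the linear bound for NES. At each corner NES cannot be improved at all. Between corners it can, and before the first corner the regret can be removed entirely. Each step corresponds to three more classes whose names the noisy data cannot determine.

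Two further results concern the reach of this law. For arbitrary transition matrices of noise rate at most $\eta$, and best error $r\le\min\{\theta,1/(48c)\}$, the minimax regret is within $5r$ of the same staircase. For three classes, checkpoints produced by gradient descent on the population cross-entropy come arbitrarily close to the first corner.

### 1.2 Paper Outline

Section 2 defines the problem and an optimal rule, and Section 3 covers earlier work. Section 4 states the results as four facts, which Section 5 illustrates. Appendix A contains the proofs.

## 2 Background

### 2.1 Notation and Terminology

**Risk and Regret.** The clean label $Y$ is uniform on $c\ge3$ classes. A classifier $f$ has clean risk $R(f)=P(f(X)\ne Y)$. Given checkpoints $\mathcal Q=\{f_1,\dots,f_N\}$, put $R_*=\min_{f\in\mathcal Q}R(f)$. The *regret* of $f$ is $R(f)-R_*$. A distribution is *separable* if $X$ determines $Y$.

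**Label Noise.** The noisy label satisfies $P(\widetilde Y=i\mid Y=j,X)=T_{ij}$. For $0<\eta<1/2$ we consider two families.

- $\mathcal P_\eta$ is *pairwise noise*. It consists of the matrices $T_\alpha$ that flip each label $j$ to $\alpha j$ with probability $\eta$, where $\alpha$ is a permutation without fixed points.
- $\mathcal A_\eta$ consists of *all* transition matrices with $T_{jj}\ge1-\eta$ for every $j$.

These matrices are strictly diagonally dominant by columns, and hence invertible. On separable data they are class-preserving: the most likely noisy label is the clean one.

**Confusion Matrices.** We write $(\widetilde C_f)_{ib}=P(\widetilde Y=i,f(X)=b)$, so that $R(f)=1-\operatorname{tr}(T^{-1}\widetilde C_f)$. Inequalities between matrices or vectors are entrywise.

**The Staircase.** Define
$$
\lambda=\frac{\eta}{1-2\eta},\qquad \theta=\frac{1-2\eta}{2-3\eta},\qquad r_0=\frac{3\theta}{c},\qquad S(r)=\lambda r_0\left\lfloor\frac r{r_0}\right\rfloor .
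$$
Since $\lambda\theta=1-2\theta$, each step has height $3(1-2\theta)/c$.

### 2.2 Main Proposal: Optimistic Early Stopping

*Optimistic Early Stopping* (OES) gives each checkpoint the lowest clean risk that the noisy data allow,
$$
\underline R(f)=\min_{T'\text{ compatible}}\big\{1-\operatorname{tr}(T'^{-1}\widetilde C_f)\big\},
$$
and returns a checkpoint with the lowest score.

For pairwise noise, $T'\in\mathcal P_\eta$ is *compatible* if $T'^{-1}\widetilde C_f\ge0$. The score then depends on one checkpoint only, so it can replace noisy error in the usual stopping loop.

For the larger family, $T'\in\mathcal A_\eta$ is *compatible* if $T'\mathbf 1/c$ is the distribution of $\widetilde Y$ and
$$
T'^{-1}P\big(\widetilde Y=\cdot\,,\ f(X)=a,\ f'(X)=b\big)\ge0
$$
for all $f,f'\in\mathcal Q$ and all labels $a,b$.

In both cases the compatible set is compact and contains the true matrix. Hence the minimum exists and $\underline R(f)\le R(f)$.

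### 2.3 Assumptions and Problem Statement

We adopt Toner and Storkey's two idealisations: unlimited validation data, and enough patience to select any checkpoint. A *rule* is a deterministic map from the joint distribution of $(f_1(X),\dots,f_N(X),\widetilde Y)$ to a checkpoint. It may know $c$, $\eta$, $r$ and the noise family.

**Problem Statement.** For a family $\mathcal T$, find
$$
\Phi_{\mathcal T}(r)=\inf_{\text{rules}}\ \sup\ \big(R(\hat f)-R_*\big),
$$
where $\hat f$ is the selected checkpoint. The supremum is over balanced clean distributions, matrices $T\in\mathcal T$ and finite sets $\mathcal Q$ with $R_*\le r$.

## 3 Related Work

**Noisy Validation.** Chen et al. (2021) bound clean error by noisy excess error divided by the margin of the transition matrix. Toner and Storkey (2024) give the regret bound from which we start. Both analyse selection by noisy accuracy, and neither gives a lower bound against other rules.

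**Corrected Scores.** Applying $T^{-1}$ is the backward correction (Natarajan et al., 2013; Patrini et al., 2017). Nikolaou (2026) uses it for model selection, estimating $T$ from a consensus of the candidates. De Juan et al. (2026) estimate $T$ up to a bias governed by the impurity of the purest regions. The determinant criterion of Xu et al. (2019) gives a ranking that is invariant to noise, but it ignores the names of the predicted classes. Preferring the cleanest compatible explanation, as OES does, is in the spirit of maximal denoising (Scott et al., 2013).

**Lower Bounds.** Im and Grigas (2023) and Y. Zhu et al. (2024) show that ignoring instance-dependent noise is nearly minimax for learning, measured against the Bayes classifier. We compare with the best available checkpoint, under class-conditional noise, and find the exact value. Our lower bound uses Le Cam's two-point method.

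**Label Switching.** Bakshi and Maity (2023) prove non-identifiability for balanced classes by cycling three columns of the transition matrix. This is the closest precedent for our construction. Their two matrices cannot both be diagonally dominant, and diagonal dominance is a standard way to exclude such permutations (Z. Zhu et al., 2021). Both of our matrices are diagonally dominant, and we find the exact amount of classifier error at which the ambiguity returns.

## 4 The Best Achievable Regret

### 4.1 Pairwise Label Noise

Under pairwise noise, each unit of clean error raises the noisy risk $R^\eta$ by $1-2\eta$ if it follows the flip, and by $1-\eta$ otherwise. Thus, as Toner and Storkey show,
$$
(1-2\eta)R(f)\le R^\eta(f)-\eta\le(1-\eta)R(f),
$$
and NES has regret at most $\lambda R_*$.

For NES itself, $\lambda r$ is sharp for every $0<r\le\theta$. Take one checkpoint with error $r$, none of it following the flip. Take another with error just below $(1+\lambda)r$, all of it following the flip. NES prefers the second.

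**Fact 1.** *Let $0<\eta<1/2$ and $m=\lfloor r/r_0\rfloor$. If $c-3m\in\{0,2,3,\dots\}$, then $\Phi_{\mathcal P_\eta}(r)\ge S(r)$. This needs only two checkpoints and separable data. In particular, NES is exactly minimax at $r=mr_0$.*

The condition says that the classes left over after forming $m$ triples can be flipped among themselves. It holds whenever $r<\theta(1-1/c)$. Access to the inputs does not help at any finite sample size, and randomised rules incur the same regret with probability arbitrarily close to $1/2$ (Theorem A.1).

**Fact 2.** *Let $0.45\le\eta<1/2$ and $T\in\mathcal P_\eta$. Every classifier satisfies*
$$
\underline R(f)\le R(f)\le\underline R(f)+S(\underline R(f)).
$$
*Hence OES has regret at most $S(R_*)$. For every $r$ covered by Fact 1,*
$$
\boxed{\ \Phi_{\mathcal P_\eta}(r)=\frac{3\eta}{c\,(2-3\eta)}\left\lfloor\frac{c\,(2-3\eta)\,r}{3\,(1-2\eta)}\right\rfloor\ }
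$$

OES does not need to know $r$. Moreover, whenever a score falls below $r_0$, it equals the clean risk.

**Why There Are Steps.** Near $\eta=1/2$, a class $i$ that flips to $j$ looks almost like a class $j$ that flips to $i$. Reversing a cycle of flips therefore almost amounts to renaming its classes, and a little classifier error can hide the remaining difference. On a triangle this takes error exactly $r_0$. The main work is to show that no other change to the flip pattern, of any size, can fill the gap between two steps.

### 4.2 General Class-Conditional Noise

The family $\mathcal P_\eta$ is finite, but the jumps persist when the noise varies continuously and the class-wise rates are unknown.

**Fact 3.** *For $0<\eta<1/2$ and $r\le\min\{\theta,1/(48c)\}$,*
$$
S(r)\le\Phi_{\mathcal A_\eta}(r)\le S(r)+5r .
$$
*Consequently, for fixed $c$ and every $y\in[0,1]$,*
$$
\lim_{\eta\uparrow1/2}\Phi_{\mathcal A_\eta}(\theta y)=\frac3c\left\lfloor\frac{cy}3\right\rfloor .
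$$

### 4.3 Checkpoints Produced by Training

**Fact 4.** *Let $c=3$, $0<\eta<1/2$ and $\varepsilon>0$. There are two instances with pairwise noise that no rule can distinguish, whose checkpoints are the gradient descent iterates of a linear softmax classifier on the population noisy cross-entropy. Both have $R_*\le r_0+\varepsilon$, and every checkpoint has regret at least $S(r_0)-\varepsilon$ in one of them.*

## 5 Worked Examples

**Ten Classes at 45% Noise.** This is a standard benchmark setting (Han et al., 2018). Here $\lambda=4.5$ and $r_0=3/65$.

| Bound $r$ on the best error | Worst regret of NES | Minimax regret |
|---|---|---|
| 2% | 9.0% | 0 |
| 4.6% | 20.7% | 0 |
| $3/65\approx4.62\%$ | 20.8% | 20.8% |
| 9% | 40.5% | 20.8% |
| $6/65\approx9.23\%$ | 41.5% | 41.5% |

**Toner and Storkey's Example.** To illustrate the weakness of their bound, they take 40% pairwise noise and a peak noisy accuracy of 50%, for which it permits regret $1/3$. The construction of Fact 1 with $\eta=0.4$, $c=9$ and $m=2$ has noisy accuracy exactly 50% and forces regret exactly $1/3$. Under their assumptions, neither a better analysis nor a better rule can lower that number.

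## 6 Conclusion

### 6.1 Summary

For balanced classes and pairwise noise of known rate $0.45\le\eta<1/2$, the linear guarantee for NES can be rounded down to a staircase. Over the range of Fact 1, it can be improved no further.

### 6.2 Limitations and Future Directions

**Lighter Noise.** Some restriction on $\eta$ is necessary, since the formula of Fact 2 fails for $c=3$ at every $\eta<1/3$ (Appendix A.2.1). We leave $1/3\le\eta<0.45$ open. The range of Fact 3 reaches the first jump only for $\eta\ge142/285$, so its statement about jumps is essentially asymptotic.

**Data and Computation.** Our upper bounds assume exactly balanced classes. For pairwise noise, order $\log N$ validation examples give the guarantee up to any fixed tolerance, but with a constant we do not make explicit (Appendix A.2.1). We do not know how to compute the OES score in time polynomial in $c$.

## Appendix A: Theoretical Proofs

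### A.1 Fact 1

**Theorem A.1.** *Let $0<\eta<1/2$ and $1\le m\le c/3$. Let $\mathcal T=\mathcal A_\eta$, or let $\mathcal T=\mathcal P_\eta$ and $c-3m\ne1$. Then $\Phi_{\mathcal T}(mr_0)\ge\lambda mr_0$.*

*Moreover, fix $n$, $\varepsilon>0$ and a randomised rule that sees the checkpoints and $n$ independent samples of $(X,\widetilde Y)$. On some separable instance with $R_*=mr_0$, its regret is $\lambda mr_0$ with probability at least $1/2-\varepsilon$.*

*Proof.* Form $m$ disjoint triples of labels and identify each with $\mathbb Z_3$. Let the input contain a variable $Z$ that is uniform on all $c$ labels.

If $Z$ lies outside the triples, then $Y=Z$ and both checkpoints predict $Z$. These labels are flipped among themselves in the same way in both instances. A single leftover label is left clean, which $\mathcal A_\eta$ permits.

Within a triple, the checkpoints are $f_+=Z$ and $f_-=Z+1$, and the two instances are as follows.

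| Instance | $Y$ with probability $1-\theta$ | $Y$ with probability $\theta$ | Flip |
|---|---|---|---|
| $+$ | $Z$ | $Z+1$ | $j\mapsto j+1$ |
| $-$ | $Z+1$ | $Z$ | $j\mapsto j-1$ |

Both are balanced. The definition of $\theta$ gives
$$
(1-\theta)(1-\eta)=(1-\theta)\eta+\theta(1-\eta).
$$
So in both instances, given $Z$, the noisy labels $Z,Z+1,Z+2$ have probabilities
$$
(1-\theta)(1-\eta),\qquad(1-\theta)(1-\eta),\qquad\theta\eta. \tag{1}
$$
A rule therefore makes the same choice in both. In instance $\pm$ we have $R(f_\pm)=3m\theta/c=mr_0$ and $R(f_\mp)=3m(1-\theta)/c$. The choice is wrong in one instance, where it costs $3m(1-2\theta)/c=\lambda mr_0$.

To obtain separability, let $X=(Z,U)$ with $U$ independent and uniform on $[0,1]$. Cut $[0,1]$ into $L$ equal intervals and regard each as a circle. In each circle, independently choose a uniformly placed arc of relative length $\theta$. Assign the less likely label exactly when $U$ lies on an arc. Every choice of arcs gives a separable instance with the same distribution of $(Z,Y)$ as before.

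With probability at least $1-n^2/L$, the $n$ samples fall in different intervals. On that event, after averaging over the arcs, the sample has the same distribution in both instances by (1). The two averaged failure probabilities thus sum to at least $1-n^2/L$. Take $L$ large and fix the worst instance and arcs. ∎

Fact 1 and the lower bound in Fact 3 follow because $\Phi_{\mathcal T}$ is non-negative and non-decreasing.

### A.2 Fact 2

**Theorem A.2.** *Let $0.45\le\eta<1/2$ and $T_\alpha,T_\beta\in\mathcal P_\eta$. Let $D,D'$ be non-negative $c\times c$ matrices with unit row sums and $T_\alpha D=T_\beta D'$. If $r'=1-\operatorname{tr}D'/c$, then*
$$
1-\operatorname{tr}D/c\le r'+S(r').
$$

To deduce Fact 2, let $T_\alpha$ be the true matrix and let $T_\beta$ attain $\underline R(f)$. Take $D=cT_\alpha^{-1}\widetilde C_f$ and $D'=cT_\beta^{-1}\widetilde C_f$. Their rows sum to one because the classes are balanced and pairwise matrices are doubly stochastic. This gives the two-sided bound on $R(f)$. The selected checkpoint has $\underline R(\hat f)\le R_*$, so $R(\hat f)\le R_*+S(R_*)$.

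*Proof.* Put $t=\eta/(1-\eta)\in[9/11,1)$ and $\rho=t/(1-t^2)$. Then
$$
\eta=\frac t{1+t},\qquad \lambda=\frac t{1-t}=(1+t)\rho,\qquad \theta=\frac{1-t}{2-t}\le\frac2{13},\qquad \rho\ge\frac{99}{40}.
$$

**Reduction to One Component.** Draw a *red* edge $i\to\alpha i$ and a *blue* edge $i\to\beta i$ for each label $i$. Fix a connected component $V$ of this graph. For $b\in V$ define
$$
d_b=D'_{bb}-D_{bb},\qquad \mu_b=\sum_{i\in V\setminus\{b\}}D'_{ib},
$$
and put $g=\sum_{b\in V}d_b$ and $x=\sum_{b\in V}(1-D'_{bb})$. Unit row sums give
$$
\sum_{b\in V}\mu_b\le x,\qquad \sum_{b\in B}D'_{bb}\ge|B|-x\quad\text{for }B\subseteq V. \tag{2}
$$

The floor function is superadditive, so it suffices to show $g\le3\lambda\theta\lfloor x/(3\theta)\rfloor$ for each component. Since $\lfloor y\rfloor\ge2y/3$ for $y\ge2$, either of the following is enough:

- **(a)** $x\ge3\theta$ and $g\le3(1-2\theta)$;
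- **(b)** $x\ge6\theta$ and $g\le\frac23\lambda x$.

**Bounds for One Column.** Fix $b\in V$. Let $p,p'$ be the $b$-th columns of $D,D'$, and write $a=\beta b$ and $k=\alpha b$. The matrix identity says that, at every label $v$,
$$
p_v+t\,p_{\alpha^{-1}v}=p'_v+t\,p'_{\beta^{-1}v}.
$$
Call this equation $(E_v)$. From $(E_b)$, $(E_a)$ and $(E_k)$ respectively,
$$
d_b\le t\,p_{\alpha^{-1}b}\le t,\qquad p_a\le p'_a+tp'_b,\qquad tp_b\le p'_k+tp'_{\beta^{-1}k}. \tag{3}
$$

We divide labels into three types and claim the following bounds.

| Type | Condition | Bound |
|---|---|---|
| 0 | $\alpha a\ne b$ | $d_b\le t\mu_b$ |
| 1 | $\alpha a=b,\ \beta a\ne k$ | $d_b\le\rho\mu_b$ |
| 2 | $\alpha a=b,\ \beta a=k$ | $d_b\le\lambda\mu_b$ |

For type 0, let $v=\alpha^{-1}b\notin\{a,b\}$. The labels $v$ and $\beta^{-1}v$ are distinct and differ from $b$. So $(E_v)$ gives $p_v\le\mu_b$, and the claim follows from (3).

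For the other types, $d_b\le tp_a$. If $k=a$, the type is 1 and $(E_a)$ reads $p_a=p'_a+td_b$. Hence $(1-t^2)d_b\le t\mu_b$.

If $k\ne a$, combine $p'_b\le p_b+tp_a$ with (3) to get
$$
(1-t^2)p_a\le p'_a+tp_b\le p'_a+p'_k+tp'_{\beta^{-1}k}.
$$
None of the three indices on the right is $b$. For type 1 they are distinct, so the right side is at most $\mu_b$. For type 2 it is at most $(1+t)\mu_b$. This proves the claims.

**Case 1: The Red and Blue Edges Form the Same Undirected Multigraph on $V$.** Then $V$ is a single cycle of $\alpha$, on which $\beta=\alpha$ or $\beta=\alpha^{-1}$. If $\beta=\alpha$ on $V$, invertibility gives $g=0$.

Otherwise $|V|\ge3$, and $(E_b)$ reads $p'_b+tp'_k=p_b+tp_a$. With (3),
$$
(1-t^2)p'_b\le tp'_a+(t^{-1}-t)p'_k+p'_{\beta^{-1}k},\qquad\text{where }0<t^{-1}-t<1. \tag{4}
$$

Suppose $|V|\ge4$. All labels have type 1, so $g\le\rho x\le\frac23\lambda x$. The indices in (4) are distinct, so $\mu_b\ge(1-t^2)p'_b$. By (2),
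$$
x\ge\frac{4(1-t^2)}{2-t^2}\ge6\theta,
$$
where the last inequality is equivalent to $t^2+2t\ge2$. Thus (b) holds.

Suppose $|V|=3$. Now $\beta^{-1}k=a$, so (4) gives $\mu_b\ge(1-t)p'_b$, and (2) gives $x\ge3\theta$. The combination $(E_b)-t(E_a)+t^2(E_k)$ is
$$
(1+t^3)p_b=(1-t^2)(p'_b-tp'_a)+t(1+t)p'_k .
$$
It implies $(1-t+t^2)d_b\le t^2p'_b+t(1-t)\mu_b$. Summing over $b$,
$$
(1-t+t^2)\,g\le t^2(3-x)+t(1-t)x .
$$
The right side decreases in $x$. Substituting $x=3\theta$ gives $g\le3t/(2-t)=3(1-2\theta)$, so (a) holds.

**Case 2: The Two Multigraphs Differ.** The *surplus* of an unordered pair of labels is its number of blue edges minus its number of red edges. Let $n$ be the sum of the positive surpluses in $V$. Both multigraphs have degree two at every vertex. If $n=1$, the one pair of positive surplus and the one pair of negative surplus would need the same endpoints, which is impossible. Hence $n\ge2$.

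*Step 1: surplus forces error.* In column $b$, let the red edge from $i$ place load $p_i$ on its tail and $tp_i$ on its head. Define blue loads likewise from $p'$. By $(E_v)$, the red and blue loads agree at each vertex.

Let $F=\{b,\beta b\}$, and let $h_b$ be the sum of $p_i$ over red edges lying on $F$. The load on $F$ is at least $(1+t)p'_b$. So red edges with exactly one end in $F$ place at least $(1+t)(p'_b-h_b)$ on $F$. Each places outside $F$ at least $t$ times what it places inside. The blue load on $V\setminus F$ is at most $(1+t)\mu_b$. Therefore
$$
\mu_b\ge t(D'_{bb}-h_b).
$$

Now take any collection of pairs in $V$, with total surplus $\nu$, and let $B$ be the set of labels whose blue edges lie on them. Each red edge on these pairs contributes at most $1$ to $\sum_{b\in B}h_b$, because the rows of $D$ sum to one. With (2),
$$
\sum_{b\in B}\mu_b\ge t(\nu-x). \tag{5}
$$

*Step 2: counting type-2 labels.* Call $v$ *bare* if no red edge lies on $\{v,\beta v\}$. Bare labels have type 0. We map the type-2 labels injectively to bare labels.

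A type-2 label $b$ has red edges $a\to b\to k$ and blue edges $b\to a\to k$. If $\alpha k\ne a$, then $a=\beta b$ is bare, and we map $b$ to it. If $\alpha k=a$, then $\beta k\ne b$, since otherwise $V$ would be a reversed triangle and fall under Case 1. So $\beta^{-1}b\notin\{a,k\}$ is bare, and we map $b$ to it.

Each branch of the map is injective. Suppose $b_1$ from the first branch collides with $b_2$ from the second. Then $b_2=\beta^2b_1=k_1=\alpha b_1$. As $b_2$ has type 2, we get $a_2=b_1$, and then $a_1=\beta a_2=\alpha b_2=\alpha k_1$. This contradicts the condition of the first branch.

*Step 3: the bound $g\le\frac23\lambda x$.* For a type-2 label, average the bounds $d_b\le\lambda\mu_b$ and $d_b\le t$ with weights $1/(1+t)$ and $t/(1+t)$. This gives $d_b\le\rho\mu_b+t\eta$.

Let $n_0$ count the bare labels, and let $y$ be the sum of $\mu_b$ over them. By (5), $n_0\le x+y/t$. Step 2 now gives
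$$
g\le\rho x-(\rho-t)y+t\eta\,n_0\le(\rho+t\eta)x-(\rho-t-\eta)y\le(\rho+t\eta)x .
$$
Also $(\rho+t\eta)/\lambda=1-t^2/(1+t)<2/3$. So (b) holds if $x\ge6\theta$.

*Step 4: the range $x<6\theta$.* Let $\Gamma$ be the set of labels whose blue edges lie on pairs of positive surplus, and put $z=\sum_{b\in\Gamma}\mu_b$. By (2) and (5), $x\ge z\ge t(n-x)$, so $x\ge n\eta$.

Since $x<6\theta\le12/13$, we have $n=2$ and $x\ge0.9>3\theta$. Also $\eta<3\theta$, which forces $\eta<0.452$ and $t<0.825$. Finally,
$$
x-z\le x-t(2-x)\le\tfrac{12}{13}-\tfrac9{11}\cdot\tfrac{14}{13}=\tfrac6{143}.
$$

A label in $\Gamma$ has type 0 unless its pair carries two blue edges and one red edge. Such a pair has one label of type 0 and one of type 1. So $\Gamma$ contains at most two labels of type 1 and none of type 2. For a type-1 label,
$$
d_b\le(1-t^2)\rho\mu_b+t^2\cdot t=t\mu_b+t^3 .
$$
Outside $\Gamma$ we use $d_b\le\lambda\mu_b$. Hence
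$$
g\le tz+2t^3+\lambda(x-z)=tx+2t^3+\frac{t^2}{1-t}(x-z)\le0.762+1.124+0.164<\frac{27}{13}\le3(1-2\theta).
$$
Thus (a) holds, which completes the proof. ∎

#### A.2.1 Discussion

**Failure Below $\eta=1/3$.** Take $c=3$ and $Z$ uniform on $\mathbb Z_3$. In both of two instances, $Y=Z+1$ with probability $1-\eta$. Otherwise $Y=Z$ in the first, whose flip is $j\mapsto j+1$, and $Y=Z+2$ in the second, whose flip is $j\mapsto j-1$.

In both, the noisy labels $Z$ and $Z+2$ each have probability $\eta(1-\eta)$ given $Z$. The checkpoints $Z$ and $Z+2$ therefore force regret $\eta$, with $R_*=1-\eta$. For $\eta<1/3$ we have $\theta\le1-\eta<2\theta$, so $S(1-\eta)=\eta/(2-3\eta)<\eta$.

**Finite Validation Sets.** In the setting of Fact 2, replace $\widetilde C_f$ by its empirical version $\widehat C_f$, and relax compatibility to $cT_\beta^{-1}\widehat C_f\ge-\zeta$. The absolute row sums of $T_\beta^{-1}$ are at most $1/(1-2\eta)$. By Hoeffding's inequality,
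$$
\frac{c^2}{2\zeta^2(1-2\eta)^2}\log\frac{2Nc^2}{\delta}
$$
independent validation examples make every entry of every $cT_\beta^{-1}\widehat C_f$ accurate to within $\zeta$, with probability at least $1-\delta$.

On that event, the selected checkpoint has $D'\ge-2\zeta$ and $r'\le R_*+2\zeta\le r+2\zeta$. Its regret is at most $2\zeta+(\operatorname{tr}D'-\operatorname{tr}D)/c$. The triples $(\alpha,\beta,D)$ with $D'\ge-2\zeta$ and $r'\le r+2\zeta$ form nested compact sets. As $\zeta\downarrow0$, the maximum of $(\operatorname{tr}D'-\operatorname{tr}D)/c$ over them decreases to its value at $\zeta=0$, which is at most $S(r)$ by Theorem A.2. So the regret is at most $S(r)+\varepsilon$ for a suitable $\zeta=\zeta(c,\eta,r,\varepsilon)$.

### A.3 Fact 3

**Theorem A.3.** *Let $T\in\mathcal A_\eta$ and $R_*\le r\le1/(48c)$. Then OES for $\mathcal A_\eta$ returns a checkpoint of clean risk at most*
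$$
\frac3c\left\lfloor\frac r{r_0}\right\rfloor+3r\le S(r)+5r .
$$

*Proof.* Put $s=cr\le1/48$ and $\gamma=1-2\eta$, so that $\theta\le2\gamma$. Let $f$ be a best checkpoint, and let OES select $f'$ using the matrix $T'$. Write $M=T'^{-1}T$. For each *cell* $(a,b)$ define the non-negative vectors
$$
p^{ab}=c\,P\big(Y=\cdot\,,\ f(X)=a,\ f'(X)=b\big),\qquad p'^{ab}=Mp^{ab}.
$$
We omit superscripts when the cell is fixed. The two vectors have the same total $|p|$, and each family sums over cells to $\mathbf 1$. Since $\underline R(f')\le R(f)\le r$,
$$
\sum_{a,b}(|p|-p_a)\le s,\qquad\sum_{a,b}(|p|-p'_b)\le s. \tag{6}
$$
Let $K_{ab}=2|p|-p_a-p'_b$, so that $\sum K_{ab}\le2s$.

**Step 1: $f'$ Is Nearly a Renaming of $Y$.** Let $C$ have columns $\sum_bp^{ab}$ and let $D$ have columns $\sum_ap^{ab}$. Put $C'=MC$ and $D'=MD$. All four matrices are non-negative with unit row sums. By (6), $C$ and $D'$ have trace at least $c-s$. Write $\|\cdot\|$ for the largest absolute row sum.

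The entries of $I-C$ have absolute sum at most $2s$, so $\|C^{-1}\|\le1/(1-2s)$. The matrix $G=C^{-1}-I=(I-C)C^{-1}$ has zero row sums. Its positive entries therefore total at most $s/(1-2s)\le2s$. We have $D'=C'D+C'GD$, and the entries of $DC'$ lie in $[0,1]$. Hence
$$
\sum_k\max_iD_{ik}\ge\operatorname{tr}(C'D)=\operatorname{tr}D'-\operatorname{tr}(GDC')\ge c-3s .
$$
Each column maximum exceeds $1/2$, so the maxima lie in different rows. Thus some permutation $\sigma$ satisfies
$$
\sum_i(1-D_{i,\sigma i})\le3s. \tag{7}
$$

If $\sigma$ moves $w$ labels, then $cR(f')\le w+3s$. It remains to prove $w\le3\lfloor s/(3\theta)\rfloor$. Assume $w>0$.

**Step 2: The Shape of the Noise.** Let $T_i$ and $T'_i$ denote columns, and let $\mathbf e_i$ be the standard basis vectors. Column $\sigma i$ of $D$ is within $3s$ of $\mathbf e_i$ in $\ell_1$. Column $\sigma i$ of $D'$ is within $s$ of $\mathbf e_{\sigma i}$. Since $TD=T'D'$,
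$$
\|T_i-T'_{\sigma i}\|_1\le4s. \tag{8}
$$
So corresponding entries of these probability vectors differ by at most $2s$.

If $\sigma i\ne i$, both $T_{\sigma i,i}$ and $T'_{i,\sigma i}$ consequently lie in $[1-\eta-2s,\ \eta]$. In particular $\gamma\le2s$. With $h_i=(\mathbf e_i+\mathbf e_{\sigma i})/2$, it also follows that
$$
\|T_i-h_i\|_1\le4s-\gamma,\qquad\|T'_{\sigma i}-h_i\|_1\le4s-\gamma. \tag{9}
$$

Let $\Pi$ be the permutation matrix with $\Pi_{i,\sigma i}=1$. By (7), $\|D-\Pi\|\le6s\le1/8$, so $\|D^{-1}-\Pi^{-1}\|\le1/7$. Since $M=D'D^{-1}$ and $\|D'-I\|\le2s$, we get $\|M-\Pi^{-1}\|<1/4$. In every cell,
$$
p'_b\le p_{\sigma^{-1}b}+|p|/4. \tag{10}
$$

**Step 3: The Cost of Each Cell.** Give label $i$ weight $\omega_i=0$ if $\sigma$ fixes it, $2\theta$ if it lies on a 3-cycle, and $3\theta$ otherwise. We compare $K_{ab}$ with $\omega\cdot p$ in four cases.

*(i) $b\ne\sigma a$.* By (10), $K_{ab}\ge3|p|/4\ge\omega\cdot p$, because $3\theta\le12s\le1/4$.

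*(ii) $b=\sigma a=a$.* Here $\omega_a=0$, so $K_{ab}\ge|p|-p_a\ge\omega\cdot p$.

*(iii) $b=\sigma a$ lies on a cycle of length $2$ or at least $4$.* Define a vector $\phi$ by $\phi_a=1$ and $\phi_b=-1$. If the length is at least $4$, also set $\phi_{\sigma b}=1/2$, $\phi_{\sigma^{-1}a}=-1/2$, and $\phi=0$ on the rest of the cycle. Then $|\phi\cdot h_i|\le1/4$ for every $i$ on the cycle.

Off the cycle, choose $\phi$ to solve
$$
\phi_l=-\sum_{k\ne l}T_{kl}\phi_k/T_{ll}.
$$
The right side is a contraction that maps the cube $\{|\phi_l|\le1\}$ into itself, so a solution exists in that cube. For these labels $\phi\cdot T_l=0$.

By (8) and (9), every column of $T$ and $T'$ has inner product with $\phi$ at most $B=1/3-\gamma$ in absolute value. Moreover $\phi\cdot T_a\ge\gamma$ and $\phi\cdot T'_b\le-\gamma$. Therefore
$$
\gamma p_a-B(|p|-p_a)\le\phi\cdot Tp=\phi\cdot T'p'\le-\gamma p'_b+B(|p|-p'_b).
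$$
This says $\gamma(2|p|-K_{ab})\le BK_{ab}$. Hence $K_{ab}\ge6\gamma|p|\ge3\theta|p|\ge\omega\cdot p$.

*(iv) $b=\sigma a$ lies on a 3-cycle.* Put $\xi_i=T_{ii}-(1-\eta)\ge0$, and define $\xi'_i$ likewise. Let $q=Tp=T'p'$ and $p_\circ=|p|-p_a-p_b$. Bounding the contribution of each clean class gives
$$
\begin{aligned}
q_a-q_b&\ge(\gamma+2\xi_a)p_a-(1-\eta+\xi_b)p_b-\eta p_\circ,\\
q_b-q_a&\ge(\gamma+2\xi'_b)p'_b-\xi'_ap'_a-(1-\eta)(|p|-p'_b).
\end{aligned}
$$
Add these and divide by $2-3\eta$. With $J_{ab}=2\xi_ap_a-\xi_bp_b+2\xi'_bp'_b-\xi'_ap'_a$, we obtain
$$
K_{ab}\ge2\theta|p|+\theta p_\circ+\frac{J_{ab}}{2-3\eta}\ge\omega\cdot p+\frac{J_{ab}}{2-3\eta}.
$$

The terms $J_{ab}$ have a non-negative sum over the cells of case (iv). Indeed, by (6) and (7), each of these cells has $p_a\ge1-4s$, $p'_b\ge1-5s$, $p_b\le s$ and $p'_a\le s$. Each label on a 3-cycle occurs once as $a$ and once as $b$, so its $\xi_i$ and $\xi'_i$ have positive total coefficients.

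**Step 4: Counting.** Suppose $\sigma$ has $j$ cycles of length three and moves $u$ further labels. Summing over cells gives
$$
2s\ge\sum_i\omega_i=6\theta j+3\theta u .
$$
As $u\ne1$, we have $u\le3\lfloor u/2\rfloor$. Therefore
$$
w=3j+u\le3\big(j+\lfloor u/2\rfloor\big)\le3\lfloor s/(3\theta)\rfloor .
$$
Finally, $\frac3c\lfloor r/r_0\rfloor-S(r)=2r_0\lfloor r/r_0\rfloor\le2r$. ∎

The limit in Fact 3 follows because $\theta\to0$ and $S(\theta y)=(1-2\theta)\frac3c\lfloor cy/3\rfloor$.

### A.4 Fact 4

*Proof.* Use the two instances of Theorem A.1 with $c=3$. Identify $\mathbb R^2$ with $\mathbb C$. Add to the input an independent variable $W$, equal to $1$ with probability $1-\delta$ and to $\mathrm iA$ with probability $\delta$. The constants $A,\delta>0$ are chosen below. Train a linear softmax classifier without biases on the feature $e^{2\pi\mathrm iZ/3}W$, starting from zero. Both instances give the same run.

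Rotating the feature by $2\pi/3$ and adding one to the noisy label preserves their joint distribution. The three weight vectors therefore remain rotations of one another, and are described by one parameter $w\in\mathbb C$. We can choose this parameter so that the logit of label $Z+j$ is $\langle u_j,wW\rangle$, where
$$
u_0=e^{-\mathrm i\pi/3},\qquad u_1=e^{\mathrm i\pi/3},\qquad u_2=-1 .
$$
Ties are broken by the smallest $j$. On the event $W=1$, each checkpoint predicts $Z+j$ for a single $j$. We have $j=0$ when $w$ is in the open fourth quadrant, and $j=1$ when it is in the open first quadrant.

Put $\Lambda(v)=\log\sum_je^{\langle u_j,v\rangle}$ and $\tau=(1-\theta)(1-\eta)-\theta\eta\in(0,1/2)$. By (1), and up to a rescaling of the step size, the run is gradient descent on
$$
\mathcal L(w)=\mathbb E\big[\Lambda(wW)-\langle\tau,wW\rangle\big],\qquad\nabla\mathcal L(w)=\mathbb E\big[\overline W(\nabla\Lambda(wW)-\tau)\big].
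$$
This function is strictly convex and coercive, with a bounded Hessian. For a small constant step size, the iterates converge to its minimiser $w_\delta$.

Since $\nabla\Lambda(0)=0$, the first iterate is a positive multiple of $1-\delta-\mathrm i\delta A$. It therefore has $j=0$.

At $\delta=0$, symmetry under conjugation shows that the minimiser $w_0$ is real and that the Hessian $H$ there is diagonal. Also $w_0>0$, because $\tau>0$. The implicit function theorem gives
$$
\frac{d}{d\delta}\operatorname{Im}w_\delta\Big|_{\delta=0}=\frac A{H_{22}}\big(\operatorname{Re}\nabla\Lambda(\mathrm iAw_0)-\tau\big).
$$
As $A\to\infty$, $\nabla\Lambda(\mathrm iAw_0)$ tends to $u_1$, whose real part is $1/2>\tau$. Fix $A$ large and then $\delta\le\varepsilon/2$ small. Then $w_\delta$ lies in the open first quadrant, so all late iterates have $j=1$.

A sufficiently long run thus contains checkpoints with both $j=0$ and $j=1$. Up to an error of $\delta$, the risks for $j=0,1,2$ are $(\theta,1-\theta,1)$ in instance $+$ and $(1-\theta,\theta,1)$ in instance $-$. So $R_*\le\theta+\delta$ in both, and every checkpoint has regret at least $1-2\theta-2\delta$ in one of them. For $c=3$ we have $r_0=\theta$ and $S(r_0)=1-2\theta$, which proves the claim. ∎
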